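\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\trans}{{\sf T}}
\newcommand{\nl}{n_{[l]}}
\newcommand{\nla}{n_{[l]a}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Graph-based semi-supervised learning in large dimension:\\ arbitrary sample sizes and a staircase in the bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Couillet found the limiting law of the scores of Laplacian semi-supervised learning on Gaussian mixtures, for a fixed kernel and with both sample sizes proportional to the dimension $p$. In that regime the unlabelled data bring nothing. This article goes beyond their theorem in two directions. For a fixed kernel, we prove an expansion of the scores with an explicit error, valid for non-Gaussian data, from one label per class upward, and for any number of unlabelled samples. Unlabelled data remain useless, however numerous. For a heat kernel whose bandwidth shrinks relative to the distances between samples, the conclusion is reversed. With enough unlabelled data, the mass-normalized scores have an infinite sequence of Gaussian limits, the $h$-th of which reflects $h-1$ power iterations with the covariance of the mixture. In the two-class isotropic model, polynomially many unlabelled samples suffice to beat every supervised rule, and the accuracy of the Bayes rule with known parameters is reached with $o(p)$ labels and $e^{o(p)}$ unlabelled samples.
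\end{abstract}

\section{Introduction}

Graph-based semi-supervised methods place labelled and unlabelled samples on one similarity graph and extend the labels as smoothly as the graph permits \citep{zhu03,zhou04,avr12}. The unlabelled samples are meant to help by creating paths between points of the same class. In large dimension, where all pairwise distances are nearly equal, it is not obvious that these paths carry any information.

\citet{mc18} made the question quantitative, using the expansion of kernel matrices of \citet{elk10} and \citet{cbg16}. They consider $n$ samples of a Gaussian mixture in $\RR^p$, weights $f(\|x_i-x_j\|^2/p)$ with $f$ fixed, and numbers of labelled and unlabelled samples both proportional to $p$. Their main theorem gives the Gaussian limit of the scores. For the PageRank normalization, which they single out, the resulting accuracy does not depend on the number of unlabelled samples.

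Later work in the proportional regime has responded by changing the algorithm. \citet{mc21} center the similarities, which makes some weights negative, and \citet{ftv23} use a margin criterion. The information-theoretic benchmark is due to \citet{lm19}. For the original algorithm, the limit of abundant unlabelled data has been studied in fixed dimension \citep{nsz09,cst20}. \citet{zkt26} prove pointwise convergence of the Dirichlet energy for Gaussian data with trace-class covariance, and \citet{dw20} study how the bandwidth affects the spectrum of the Laplacian under large dimensional noise. To our knowledge, the theorem of \citet{mc18} is still the most precise description of the scores in large dimension. It leaves open whether the failure to use unlabelled data comes from the sample size, from the kernel, or from the algorithm.

\medskip

We show that it comes from the kernel. Our findings are the following.
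\begin{itemize}
\item For a fixed kernel, the scores equal an explicit supervised statistic up to a relative error $p^{-1/2}+n^{-1/2}$ (Theorem~\ref{thm:fixed}). The data need not be Gaussian, and \emph{no relation between $p$, $n$ and the number of labels is required}. The main theorem of \citet{mc18} is a special case.
\item For the kernel $\exp(-\lambda\|x_i-x_j\|^2/2)$ and enough unlabelled data, the limit changes each time $\lambda$ crosses one of the scales $p^{-1/2},p^{-1/4},p^{-1/6},\ldots$ Between two such scales, \emph{paths of one length $h$ determine the classification}. We find the law of the scores for every $h$ (Theorem~\ref{thm:narrow}). Fixed kernels correspond to $h=1$.
\item For the mixture of $\mathcal N(\pm\mu,I_p)$, the $h$-th step of this staircase has the effect of \emph{multiplying the number of labels by $(1+\|\mu\|^2)^{2h-2}$}. The step $h=2$ needs only polynomially many unlabelled samples (Corollary~\ref{cor:stairs}).
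\end{itemize}

The proofs borrow two ideas besides the Taylor expansion of the kernel. At low label rates, harmonic scores are dominated by a constant offset, and the useful information lies in a centered Green function of the random walk. This is the viewpoint of Poisson learning \citep{ccts20}. Also, an average of narrow kernels in large dimension can be much smaller than its mean. This random energy model effect was analyzed for kernel smoothing by \citet{bm24} and \citet{zp24}. Here it removes the contribution of short paths.

\medskip

\textit{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_q=(\EE|X|^q)^{1/q}$. Constants, including those implicit in $\lesssim$, $\asymp$ and the word ``bounded'', do not depend on $p$, on the sample sizes or on sample indices. We write $X=O(u)$ if, for every $q$, $\|X\|_q/u$ is bounded by a constant depending on $q$ once $p$ exceeds such a constant. The symbols $O_P$ and $o_P$ have their usual meaning. Two sequences of laws are \emph{asymptotically equal} if their bounded-Lipschitz distance tends to zero. The standard normal distribution function is $\Phi$.

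\section{The optimization framework}

The samples $x_1,\ldots,x_n\in\RR^p$ belong to a fixed number of classes $\cC_1,\ldots,\cC_K$, of sizes $n_a$. Let $L$ and $U$ be the sets of labelled and unlabelled indices, and $L_a\subset L$ the labelled indices of class $a$. Put $\nl=|L|$ and $\nla=|L_a|\ge1$. Given a symmetric matrix $W$ with positive off-diagonal entries and positive degrees $d_i=\sum_jW_{ij}$, the score matrix $F\in\RR^{n\times K}$ minimizes
\begin{equation}\label{eq:opt}
\sum_{a=1}^K\sum_{i,j=1}^nW_{ij}\left(d_i^\alpha F_{ia}-d_j^\alpha F_{ja}\right)^2
\quad\text{subject to}\quad F_{ja}=1_{j\in L_a}\ \text{ for } j\in L.
\end{equation}
The values $\alpha=0,-\frac12,-1$ give the standard Laplacian, normalized Laplacian and PageRank methods. An unlabelled sample is assigned to the class with the largest score, after one of the two column normalizations
\[
\hat F_{ia}=\frac n{\nla}F_{ia},\qquad\qquad \tilde F_{ia}=\frac{F_{ia}}{\sum_{j\in U}F_{ja}}.
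\]
The first is that of \citet{mc18}. The second is the class mass normalization of \citet{zhu03}, with equal class weights. We write $\pi_i=d_i/\sum_jd_j$ and $\pi(I)=\sum_{i\in I}\pi_i$.

\section{Model and Theoretical Results}

\subsection{Model and Assumptions}

The samples are independent, and $x_i=\mu_a+z_i$ for $x_i\in\cC_a$. The noise $z_i$ is centered, has covariance $C_a$, and has a law depending only on the class. Since the weights depend only on distances, we translate the data so that
\[
\sum_an_a\mu_a=0.
\]
Set $C^\circ=\sum_a\frac{n_a}nC_a$ and
\[
\tau=\frac2p\tr C^\circ,\qquad t_a=\frac{\tr(C_a-C^\circ)}{\sqrt p},\qquad T_{ab}=\frac{\tr C_aC_b}p.
\]
The first result uses the following two assumptions.

\begin{assumption}[Data]\label{as:data}
For $x_i\in\cC_a$, uniformly over deterministic vectors $v$ and symmetric matrices $A$,
\[
v^\trans z_i=O(\|v\|),\qquad z_i^\trans Az_i-\tr AC_a=O(\sqrt p\,\|A\|).
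\]
The quantities $\|\mu_a\|^2/\sqrt p$, $t_a$, $1/\tau$ and $\alpha$ are bounded.
\end{assumption}

\begin{assumption}[Fixed kernel]\label{as:kernel}
For $i\ne j$, $W_{ij}=f(\|x_i-x_j\|^2/p)$, where $f\asymp1$ on $[0,\infty)$ and $f$ has three bounded derivatives on a neighborhood of $\tau$ of fixed radius. The diagonal entries $W_{ii}$ equal a bounded number $w_0$, for instance $f(0)$ or $0$.
\end{assumption}

The noise condition holds for $z_i=C_a^{1/2}\xi_i$ if $\|C_a\|$ is bounded and $\xi_i$ has independent standardized entries with bounded moments of each order. We allow $\|\mu_a\|^2$ to grow like $\sqrt p$ because that much separation is needed when labels are scarce.

The global bounds on $f$ are there to cover arbitrarily large $n$. They can be removed by truncation in two cases.
\begin{itemize}
\item If $n$ is at most polynomial in $p$, all normalized squared distances between distinct samples are near $\tau$, outside an event of probability smaller than any power of $1/p$. It then suffices that $f$ be positive and $C^3$ near $\tau$.
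\item If the data are Gaussian and $\log n\lesssim p$, these distances are bounded outside an event of probability $e^{-p}$. Any smooth positive $f$, such as the heat kernel, is then allowed.
\end{itemize}
In both cases, outside the exceptional event, $W$ coincides with a matrix satisfying Assumption~\ref{as:kernel}.

The second result lets the kernel depend on $p$, in a more specific model.

\begin{assumption}[Variable bandwidth]\label{as:narrow}
For $x_i\in\cC_a$, $x_i\sim\mathcal N(\mu_a,C)$. The quantities $\|\mu_a\|$, $\|C\|$, $\|C^{-1}\|$ and $n/n_a$ are bounded, and $\nla\asymp p$. The means lie in a subspace $V$ of bounded dimension with $CV=V$. For some $\lambda\ge1/p$,
\[
W_{ij}=\exp\left(-\tfrac\lambda2\|x_i-x_j\|^2\right)\quad(i\neq j),\qquad W_{ii}=0.
\]
\end{assumption}

Such a subspace always exists if $C$ has a bounded number of distinct eigenvalues. This includes isotropic and spiked covariances.

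\subsection{Main Theoretical Results}

Let
\[
f_0=\frac{w_0}{f(\tau)},\qquad f_1=\frac{f'(\tau)}{f(\tau)},\qquad f_2=\frac{f''(\tau)}{f(\tau)},\qquad\kappa=f_2-f_1^2.
\]
Let $\bar x_a$ and $\bar x$ be the averages of the $x_j$ over $L_a$ and over $L$. For $x_i\in\cC_b$, put
\[
\psi_i=\frac{\|z_i\|^2-\tr C_b}{\sqrt p},\qquad
\hat t_a=\frac1{\sqrt p}\Big(\frac1{\nla}\sum_{j\in L_a}\|x_j\|^2-\tr C^\circ\Big).
\]
A tilde denotes centering in the index $b$ with the label proportions. Thus $\tilde\mu_b=\mu_b-\sum_d\frac{n_{[l]d}}{\nl}\mu_d$, and likewise for $\tilde t_b$ and $\tilde T_{ab}$. With $n_*=\min_a\nla$, the relevant scales are
\[
M=1+\max_a\|\mu_a\|^2+\sqrt{\frac p{n_*}},\qquad
\gamma=(1+\alpha)\frac{n\sqrt p}{\nl},\qquad
\eps=\frac1{\sqrt p}+\frac1{\sqrt n}.
\]
Below, $\zeta_i$ is a random scalar that may change from one formula to the next. It is common to all classes and plays no part in the decision.

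\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:data} and~\ref{as:kernel} hold, and let $n$ exceed a suitable constant. For every $i\in U$ with $x_i\in\cC_b$,
\[
p\hat F_{i\cdot}=\zeta_i1_K+S_i+O\big(\eps(M+|\gamma|)\big),
\]
where
\[
S_{ia}=-2f_1(x_i-\bar x)^\trans\bar x_a+\kappa t_a(\tilde t_b+\psi_i)+2f_2\tilde T_{ab}
+f_1\Big(\gamma+(f_0-1)\frac{\sqrt p}{\nl}\Big)\hat t_a.
\]
\end{theorem}

The differences $S_{ia}-S_{ia'}$ live on the scale $M+|\gamma|$, so $\eps$ is the error relative to that scale. The vector $S_i$ involves no unlabelled sample other than $x_i$. As soon as the number of labels grows, at any speed, it simplifies.

\begin{corollary}\label{cor:gauss}
In Theorem~\ref{thm:fixed}, let $p,n_*\to\infty$ with $\gamma$ bounded. Then
\[
p\hat F_{i\cdot}=\zeta_i1_K+G_i+O\big(M(p^{-1/2}+n_*^{-1/2})\big),\qquad
G_{ia}=[m_b]_a+\kappa t_a\psi_i-2f_1\bar x_a^\trans z_i,
\]
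with
\[
[m_b]_a=-2f_1\mu_a^\trans\tilde\mu_b+\kappa t_a\tilde t_b+2f_2\tilde T_{ab}+\gamma f_1t_a.
\]
Given the labelled data, the $G_i$ are independent. If the data are Gaussian, the conditional law of $(G_i-m_b)/M$ is asymptotically equal to $\mathcal N(0,\Sigma_b/M^2)$, where
\[
[\Sigma_b]_{aa'}=2\kappa^2T_{bb}t_at_{a'}+4f_1^2\Big(\mu_a^\trans C_b\mu_{a'}+1_{a=a'}\frac{pT_{ab}}{\nla}\Big).
\]
This holds in probability, and almost surely if $n_*$ grows at least like a positive power of $p$.
\end{corollary}

For Gaussian data with bounded means, $n\asymp n_*\asymp p$ and $\alpha=-1+\beta/\sqrt p$, we have $M\asymp1$ and $\gamma=\beta n/\nl$. Up to terms common to all classes, Corollary~\ref{cor:gauss} is then the main theorem of \citet{mc18}.\footnote{The main theorem of the 2017 arXiv version displays an extra factor $n/\nl$ in the diagonal term of $\Sigma_b$. Our coefficient agrees with the appendix of that version and with the restatement in \citet{mc21}.} The expansion is universal, but the Gaussian law is not. For example, $\psi_i=0$ when the noise has independent symmetric two-valued coordinates.

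\medskip

We now let the bandwidth vary. Define
\[
\Gamma=C+\sum_a\frac{n_a}n\mu_a\mu_a^\trans,\qquad s_\ell=\lambda^{2\ell}\tr C^{2\ell},\qquad g(s)=\frac{e^s-1}s,\quad g(0)=1.
\]
The matrix $\Gamma$ is the covariance of the mixture, and $s_\ell\asymp p\lambda^{2\ell}$.

\begin{theorem}\label{thm:narrow}
Let Assumption~\ref{as:narrow} hold, let $\alpha=-1$, and fix an integer $h\ge1$. There is a constant $B$ with the following property. Suppose that $p\to\infty$ with
\begin{equation}\label{eq:regime}
s_{h-1}\ge9\log p,\qquad s_h\text{ bounded},\qquad\log n\ge B(\log p+p\lambda^2).
\end{equation}
Then, for $i\in U$ with $x_i\in\cC_b$,
\[
\frac{\pi(U)}{\lambda^h\,\pi_i\,\pi(L)}\,\tilde F_{i\cdot}=\zeta_i1_K+G_i+o_P(1),
\]
where the law of $G_i$ is asymptotically equal to $\mathcal N(m_b^{(h)},\Sigma_b^{(h)})$, with
\begin{align*}
[m_b^{(h)}]_a&=\mu_a^\trans\Gamma^{h-1}\mu_b,\\
[\Sigma_b^{(h)}]_{aa'}&=\mu_a^\trans\Gamma^{h-1}C\,\Gamma^{h-1}\mu_{a'}+1_{a=a'}\,g(s_h)\frac{\tr C^{2h}}{\nla}.
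\end{align*}
Any fixed number of the $G_i$ are asymptotically independent.
\end{theorem}

When $s_h\to0$, this is also the asymptotic law of $(x_i^\trans\Gamma^{h-1}\bar x_a)_{a\le K}$. The algorithm therefore performs as if it had refined the labelled class means by $h-1$ power iterations.

The mechanism is as follows. The informative part of the score is a sum, over $\ell\ge1$, of the $\ell$-step transition densities from $x_i$ to the labelled points. For $\ell\ge h$, the $\ell$-th term discriminates between classes at order $\lambda^\ell$. For $\ell<h$, it is carried by rare pairs of points, and a typical $x_i$ forms no such pair with a labelled sample. The term $\ell=h$ is left.

\section{Consequences}

\subsection{Impact of the unlabelled data and of the bandwidth}

Consider two classes $\mathcal N(\pm\mu,I_p)$ with $\|\mu\|>0$ fixed. Suppose that both classes have the same size and the same number of labels, and that $\nl/p\to c\in(0,\infty)$. Put
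\[
\mathcal A(c)=\Phi\left(\frac{\|\mu\|^2}{\sqrt{\|\mu\|^2+1/c}}\right).
\]
If the direction of $\mu$ is uniformly distributed, $\mathcal A(c)$ is the best asymptotic accuracy of a rule that uses only $x_i$ and the labelled data. Indeed, the two integrated likelihoods are the same increasing function of $\|\frac{\nl}2(\bar x_1-\bar x_2)\pm x_i\|$. The optimal rule is therefore the sign of $x_i^\trans(\bar x_1-\bar x_2)$, whose accuracy tends to $\mathcal A(c)$. With $\mu$ known, the best accuracy is $\Phi(\|\mu\|)$.

\begin{corollary}\label{cor:stairs}
In this model, with $\alpha=-1$, the proportion of correctly classified unlabelled samples has the following limits in probability.
\begin{enumerate}
\item[(i)] With the scores $\hat F$ and a fixed kernel satisfying Assumption~\ref{as:kernel} and $f_1<0$, the limit is $\mathcal A(c)$, however fast $|U|\to\infty$.
\item[(ii)] With the scores $\tilde F$ and the kernel of Assumption~\ref{as:narrow}, if \eqref{eq:regime} holds and $s_h\to s$, the limit is
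\[
\mathcal A\left(\frac{(1+\|\mu\|^2)^{2h-2}}{g(s)}\,c\right).
\]
In particular, for $\lambda=3\sqrt{(\log p)/p}$ and $n\ge p^{10B}$, it is $\mathcal A\big((1+\|\mu\|^2)^2c\big)>\mathcal A(c)$.
\end{enumerate}
Moreover, there are sequences $\lambda\to0$, $\nl=o(p)$ and $n=e^{o(p)}$ along which the limit for $\tilde F$ is $\Phi(\|\mu\|)$, whereas the best supervised accuracy tends to $\frac12$.
\end{corollary}

\begin{proof}
Here $t_a=\tilde T_{ab}=0$ and $\Gamma\mu=(1+\|\mu\|^2)\mu$. The laws of $G_{i1}-G_{i2}$ in Corollary~\ref{cor:gauss} and Theorem~\ref{thm:narrow} give the stated probabilities of success. Two distinct $G_i$ are asymptotically independent, so the variance of the proportion tends to zero. The particular case in (ii) has $h=2$, $s_1=9\log p$ and $s_2\to0$.

For the last claim, fix an integer $r$ and take $c=1/r$. Choose $h$ so large that the limit in (ii), with $s=0$, is within $1/r$ of $\Phi(\|\mu\|)$. The choice $\lambda=p^{-1/(2h-1)}$ satisfies \eqref{eq:regime} with $s_h\to0$ and some $n=e^{o(p)}$. Now let $r\to\infty$ slowly enough with $p$.
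\end{proof}

For $\lambda=p^{-\beta}$ with $0<\beta\le1$ and $\frac1{2\beta}$ not an integer, the relevant step is $h=\lceil\frac1{2\beta}\rceil$. As an example, for $\|\mu\|=1$ and $c=1/16$ the formula gives the following values, to be compared with $\Phi(1)\approx0.84$.
\begin{center}
\begin{tabular}{c|cccc}
$\beta$&$(1/2,1]$&$(1/4,1/2)$&$(1/6,1/4)$&$(1/8,1/6)$\\\hline
$h$&1&2&3&4\\
limiting accuracy&0.60&0.67&0.76&0.81
\end{tabular}
\end{center}
The accuracy is not monotone in $\lambda$. At the end of each step, where $p\lambda^{2h}\to s$, it falls toward $\frac12$ as $s$ grows, because $g(s)\to\infty$. It then recovers at a higher level on the next step.

\subsection{Choice of $\alpha$ at low label rates}

In the proportional regime, \citet{mc18} show that $|1+\alpha|$ must be of order at most $p^{-1/2}$. Theorem~\ref{thm:fixed} gives the condition for all sample sizes. Let $K=2$, $p,n_*\to\infty$ and $\|\mu_a\|^2=o(\sqrt p)$, and suppose that $f_1(t_1-t_2)$ stays away from zero. Then $\hat t_a=t_a+o_P(1)$. If $|\gamma|/M\to\infty$, the term $\gamma f_1t_a$ dominates, and all but a vanishing fraction of the samples go to one class. It is thus necessary that
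\[
|1+\alpha|\lesssim\frac{\nl}n\,\frac M{\sqrt p}.
\]
For given labelled data, the admissible range of $\alpha$ shrinks like $1/n$.

\section{Concluding Remarks}

With a fixed kernel, no amount of unlabelled data improves Laplacian learning in the models considered here. With a narrower kernel, the same optimization problem, still with nonnegative weights, does learn from them.

Theorem~\ref{thm:narrow} has several limitations. It requires a common covariance, the subspace $V$, a graph without self-loops, and mass normalization. It does not describe the transition windows in which $s_h\to\infty$ while $s_h<9\log p$. We have not optimized $B$, nor proved that $\log n\gtrsim p\lambda^2$ is necessary. The sample sizes in \eqref{eq:regime} are far larger than those needed by the modified algorithm of \citet{mc21}, so the result describes the classical method and is not a recommendation to prefer it. Whether the staircase persists on sparse nearest-neighbor graphs is an open question.

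\appendix

\section{Preliminaries}

By the inequalities of H\"older and Minkowski, $O(\cdot)$ bounds can be multiplied and averaged, however many terms the average contains. We also use the following consequence of Burkholder's inequality \citep{bur73}. If $X_1,\ldots,X_N$ are martingale differences and $q\ge2$, then
\begin{equation}\label{eq:burk}
\Big\|\sum_jX_j\Big\|_q\le c_q\sqrt N\max_j\|X_j\|_q.
\end{equation}
This applies in particular to terms that are independent and centered given one sample $x_i$.

Let $\Pi={\rm diag}(\pi)$, $\delta_i=n\pi_i$, and $\mathbf 1=1_n$. Define
\[
P_{ij}=\frac{W_{ij}}{d_i},\qquad k_{ij}=\frac{P_{ij}}{\pi_j}-1,\qquad Q=k\Pi=P-\mathbf 1\pi^\trans.
\]
The matrix $k$ is symmetric. The matrix $Q$ is self-adjoint for $\langle u,v\rangle_\pi=\sum_i\pi_iu_iv_i$, and $Q\mathbf 1=0$, $\pi^\trans Q=0$. We denote by $v_I$ the vector equal to $v$ on $I$ and to zero elsewhere. Put
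\[
\nu=\frac{\pi_L}{\pi(L)},\qquad J=I_n-\mathbf 1\nu^\trans,\qquad\iota^a=\frac{\mathbf 1_{L_a}}{\nla}.
\]
By the optimality conditions for \eqref{eq:opt}, the vector $u^a_i=\delta_i^\alpha\hat F_{ia}$ satisfies $Pu^a=u^a$ on $U$. On $L$ it satisfies
\[
\pi_ju_j^a=y_j^a,\qquad\text{where }y^a_j=\delta_j^{1+\alpha}\iota_j^a.
\]
Both theorems start from the next identity. It avoids inverting the restriction of $I_n-P$ to $U$, which becomes singular as $\nl/n\to0$.

\begin{lemma}\label{lem:identity}
Let $y$ be supported on $L$, and let $\sigma=\mathbf 1^\trans y$. Suppose that $Pu=u$ on $U$ and $\Pi u=y$ on $L$. Then $v=Pu-\frac\sigma{\pi(L)}\mathbf 1$ satisfies $u=\frac\sigma{\pi(L)}+v$ on $U$, $\nu^\trans v=0$, and
\begin{equation}\label{eq:identity}
v=(\pi^\trans v)\mathbf 1+k(y-\sigma\nu)+Qv_U=Jk(y-\sigma\nu)+JQv_U.
\end{equation}
\end{lemma}

\begin{proof}
Let $u'=u-\frac\sigma{\pi(L)}\mathbf 1$. Then $v=Pu'$, $v=u'$ on $U$, and $\Pi u'=y-\sigma\nu+\Pi v_U$. Summing the entries gives $\pi^\trans u'=\pi^\trans v_U$. Also $\pi^\trans v=\pi^\trans Pu'=\pi^\trans u'$, and hence $\nu^\trans v=0$. The first equality in \eqref{eq:identity} is $Pu'=\mathbf 1\pi^\trans u'+k\Pi u'$. The second follows on applying $J$.
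\end{proof}

\section{Proof of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:gauss}}

Rescaling $W$ does not change $F$, so we take $f(\tau)=1$. For $n$ above a constant, $d_i\asymp n$ holds deterministically. Hence $\pi_i\asymp1/n$ and $\nu_j\asymp1/\nl$ for $j\in L$, and averages with these random weights preserve $O(\cdot)$ bounds. We often use $n_*^{-1/2}\le M/\sqrt p\lesssim1$ and $\sqrt p/\nl\le M$.

\subsection{Step 1: Taylor expansion}

Let $r_i=(\|x_i\|^2-\tr C^\circ)/p$ and, for $i\ne j$, $\omega_{ij}=x_i^\trans x_j/p$. By Assumption~\ref{as:data}, both are $O(p^{-1/2})$, and
\[
\tfrac1p\|x_i-x_j\|^2=\tau+r_i+r_j-2\omega_{ij}.
\]
Put $e_i=f(\tau+r_i)=1+f_1r_i+O(1/p)$, which is defined because $\tau+r_i>0$. Define $H$ by $W_{ij}=e_ie_j(1+H_{ij})$. For $i\neq j$, $H_{ij}$ is a bounded function of $(r_i,r_j,\omega_{ij})$ with three bounded derivatives near the origin. Its second-order Taylor remainder is therefore $\lesssim(|r_i|+|r_j|+|\omega_{ij}|)^3$ everywhere. Since $\log f(\tau+x)=f_1x+\frac\kappa2x^2+O(|x|^3)$, we get
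\begin{align}
H_{ij}&=-2f_1\omega_{ij}+\kappa r_ir_j-2\kappa\omega_{ij}(r_i+r_j)+2f_2\omega_{ij}^2+O(p^{-3/2})\qquad(i\ne j),\label{eq:H}\\
H_{ii}&=f_0-1-2f_0f_1r_i+O(1/p).\label{eq:Hdiag}
\end{align}

The centering $\sum_an_a\mu_a=0$ and \eqref{eq:burk} give $\sum_{j\ne i}\omega_{ij}=O(\sqrt{n/p})$. With $E=\sum_je_j$ and $\eta=(f_0-1)/n$, it follows that
\[
\frac{d_i}{e_iE}=1+\frac1E\sum_je_jH_{ij}=1+\eta+O(\eps p^{-1/2}).
\]
Write this ratio as $(1+\eta)/(1+b_i)$, so that $b_i=O(\eps p^{-1/2})$. Then $1+k_{ij}=\xi_0(1+H_{ij})(1+b_i)(1+b_j)$, where $\xi_0=\sum_jd_j/((1+\eta)E)^2=1+O(\eps)$. Hence
\begin{equation}\label{eq:k}
1+k_{ij}=\xi_0(1+b_i+b_j+H_{ij})+
\begin{cases}O(\eps/p),&i\ne j,\\O(\eps p^{-1/2}),&i=j.\end{cases}
\end{equation}
Normalizing the degrees also gives
\begin{equation}\label{eq:deg}
\delta_j=\xi_1\big(1+f_1r_j+O(\eps p^{-1/2})\big),\qquad
\nl\nu_j=\xi_2\big(1+f_1r_j+O(\eps p^{-1/2})\big)\quad(j\in L).
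\end{equation}
Here $\xi_1,\xi_2\asymp1$ do not depend on $j$, and both equal $1+O(p^{-1/2})$.

\subsection{Step 2: Paths of length one}

For any index $i$, labelled or not, with $x_i\in\cC_b$, let ${\rm av}$ denote $\frac1{\nla}\sum_{j\in L_a\setminus\{i\}}$. We claim that
\begin{align*}
p\,{\rm av}\,\omega_{ij}&=O(M),&\sqrt p\,{\rm av}\,r_j&=t_a+O(M/\sqrt p),\\
p\,{\rm av}\,\omega_{ij}r_j&=O(M/\sqrt p),&p\,{\rm av}\,\omega_{ij}^2&=T_{ab}+O(M/\sqrt p).
\end{align*}
Given $x_i$, the means of the four summands are
\[
x_i^\trans\mu_a,\qquad t_a+\frac{\|\mu_a\|^2}{\sqrt p},\qquad x_i^\trans\mu_a\,\EE r_j+x_i^\trans\EE[z_jr_j],\qquad\frac{x_i^\trans C_ax_i+(x_i^\trans\mu_a)^2}p.
\]
They have the claimed form by Assumption~\ref{as:data}, since $x_i^\trans\mu_a=O(M)$ and, by Cauchy--Schwarz, $\|\EE[z_jr_j]\|\lesssim p^{-1/2}$. By \eqref{eq:burk}, the fluctuations are $O(\sqrt{p/n_*})$ for the first average and $O(n_*^{-1/2})$ for the others. The possible omission of $j=i$ fits within the same errors. This proves the claim.

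By \eqref{eq:H}, the quantity $\bar H_{ia}=p\,{\rm av}\,H_{ij}$ thus satisfies
\begin{equation}\label{eq:Hbar}
\bar H_{ia}=-2f_1\,{\rm av}\,x_i^\trans x_j+\kappa t_a\sqrt p\,r_i+2f_2T_{ab}+O(M/\sqrt p)=O(M).
\end{equation}
Moreover $\sqrt p\,r_i=t_b+\psi_i+O(M/\sqrt p)$.

Now let $i\in U$. By the definition of $J$,
\[
p(JH\iota^a)_i=\bar H_{ia}-\sum_{j\in L}\nu_j\bar H_{ja}-\frac p{\nla}\sum_{j\in L_a}\nu_jH_{jj}.
\]
In the first sum, replacing $\nu_j$ by $1/\nl$ costs $O(M/\sqrt p)$. By \eqref{eq:Hbar}, that sum equals
\[
-2f_1\Big(\bar x^\trans\bar x_a-\frac{\tr C^\circ+\sqrt p\,\hat t_a}{\nl}\Big)+\kappa t_a(t_b-\tilde t_b)+2f_2(T_{ab}-\tilde T_{ab})+O(M/\sqrt p).
\]
By \eqref{eq:Hdiag} and \eqref{eq:deg},
\[
\frac p{\nla}\sum_{j\in L_a}\nu_jH_{jj}=\frac p{\nl}\xi_2(f_0-1)-(f_0+1)f_1\frac{\sqrt p}{\nl}\hat t_a+O(\eps M).
\]
Fix two classes $a,a'$ and put $\iota=\iota^a-\iota^{a'}$. Let $S^0$ be $S$ with $\gamma$ replaced by $0$. The last four displays show that $p(JH\iota)_i=O(M)$ and that $p(JH\iota)_i=S^0_{ia}-S^0_{ia'}+O(\eps M)$.

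Since $J\mathbf 1=0$ and $\mathbf 1^\trans\iota=0$, the terms $1$, $b_i$ and $b_j$ in \eqref{eq:k} do not contribute to $Jk\iota$. The remainders in \eqref{eq:k} contribute $O(\eps/p+\eps p^{-1/2}/\nl)$. Therefore
\begin{equation}\label{eq:onestep}
p(Jk\iota)_i=S^0_{ia}-S^0_{ia'}+O(\eps M)=O(M).
\end{equation}

\subsection{Step 3: Dependence on $\alpha$}

Let $\theta=1+\alpha$, $y=y^a-y^{a'}$ and $\sigma=\mathbf 1^\trans y$. By \eqref{eq:deg},
\[
\delta_j^\theta=\xi_1^\theta\big(1+\theta f_1r_j+O(|\theta|\eps p^{-1/2})\big),\qquad\frac1{\pi(L)}=\frac n{\nl}\big(1+O(p^{-1/2})\big).
\]
It follows that
\begin{equation}\label{eq:offset}
\frac{p\sigma}{\pi(L)}=\gamma f_1(\hat t_a-\hat t_{a'})+O(\eps|\gamma|).
\end{equation}
For $j\in L$, the $j$-th entry of $y-\sigma\nu-\iota$ is $O\big(|\theta|p^{-1/2}(\iota_j^a+\iota_j^{a'}+1/\nl)\big)$. For $i\in U$ and $j\in L$, \eqref{eq:k} gives $(Jk)_{ij}=O(p^{-1/2}+1/\nl)$. Hence $w=Jk(y-\sigma\nu)$ satisfies
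\begin{equation}\label{eq:w}
pw_i-p(Jk\iota)_i=O\big(|\theta|(1+\sqrt p/\nl)\big)=O(\eps|\gamma|)\qquad(i\in U).
\end{equation}
The last equality uses $\eps|\gamma|=|\theta|(n+\sqrt{np})/\nl$.

\subsection{Step 4: Longer paths}

Let $v$ be given by Lemma~\ref{lem:identity} for $u=u^a-u^{a'}$, so that $v=w+JQv_U$. We first prove the deterministic bound
\begin{equation}\label{eq:stable}
\|v_U\|_\pi\lesssim\|w_U\|_\pi.
\end{equation}
Since $JQ=JP$, we have $v=w+Pv_U-c_*\mathbf 1$ with $c_*=\nu^\trans Pv_U$. Summing over $U$ with weights $\pi$ gives
\[
\pi^\trans v_U=\pi^\trans w_U+\big(\pi^\trans v_U-\pi(L)c_*\big)-\pi(U)c_*.
\]
Thus $c_*=\pi^\trans w_U$ and $|c_*|\le\|w_U\|_\pi$. Because $P_{ij}\gtrsim\pi_j$ for $i\ne j$,
\[
{\rm Var}_\pi(v_U)\lesssim\langle v_U,(I_n-P)v_U\rangle_\pi=\langle v_U,w_U-c_*\mathbf 1\rangle_\pi\le2\|v_U\|_\pi\|w_U\|_\pi.
\]
Because $|P_{ij}|\lesssim\pi_j$ for all $i,j$, we also have $(c_*-\pi^\trans v_U)^2\lesssim{\rm Var}_\pi(v_U)$. Hence
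\[
\|v_U\|_\pi^2={\rm Var}_\pi(v_U)+(\pi^\trans v_U)^2\lesssim\|v_U\|_\pi\|w_U\|_\pi+\|w_U\|_\pi^2,
\]
which proves \eqref{eq:stable}.

For $i,j\in U$, \eqref{eq:k} shows that $(Jk)_{ij}$ is $O(p^{-1/2})$ if $j\ne i$ and $O(1)$ if $j=i$. By Cauchy--Schwarz, \eqref{eq:stable}, \eqref{eq:onestep} and \eqref{eq:w},
\[
|v_i-w_i|\le\Big(\sum_{j\in U}\pi_j(Jk)_{ij}^2\Big)^{1/2}\|v_U\|_\pi=O\big(\eps(M+|\gamma|)/p\big).
\]
Finally, $\hat F_{ia}-\hat F_{ia'}=\delta_i^{-\alpha}\big(\sigma/\pi(L)+v_i\big)$ and $\delta_i^{-\alpha}=1+O(p^{-1/2})$. With \eqref{eq:onestep}--\eqref{eq:w}, this proves Theorem~\ref{thm:fixed}.\qed

\subsection{Step 5: Central limit theorem}

For a deterministic symmetric matrix $A$ of bounded norm,
\begin{equation}\label{eq:means}
\bar x_a^\trans A\bar x_{a'}=\mu_a^\trans A\mu_{a'}+1_{a=a'}\frac{\tr AC_a}{\nla}+O(Mn_*^{-1/2}).
\end{equation}
Indeed, the terms linear in the noise are $O(\sqrt{M/n_*})$. The centered quadratic terms are $O(\sqrt p/n_*)$. For the off-diagonal part when $a=a'$, this follows by applying \eqref{eq:burk} first to $\sum_{j'<j}z_j^\trans Az_{j'}$ and then to the sum over $j$. The case $a\ne a'$ is the same.

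Taking $A=I_p$ gives $(\mu_b-\bar x)^\trans\bar x_a=\tilde\mu_b^\trans\mu_a-\tr C^\circ/\nl+O(Mn_*^{-1/2})$. Also $\hat t_a=t_a+O(M/\sqrt p)$ and $\sqrt p/\nl\le Mn_*^{-1/2}$. Substituting in $S_i$ proves the expansion in Corollary~\ref{cor:gauss}. Given the labelled data, $G_i$ depends only on $z_i$, which proves the independence.

Suppose that $z_i=C_b^{1/2}\xi$ with $\xi$ standard Gaussian, and condition on the labelled data. The vector $(\bar x_a^\trans z_i)_a$ is Gaussian, with covariance given by \eqref{eq:means} for $A=C_b$. It depends only on the projection of $\xi$ on a subspace of dimension at most $K$. Resampling this projection changes $\psi_i$ by $O(p^{-1/2})$, uniformly in the subspace, and makes it independent of $(\bar x_a^\trans z_i)_a$. In an eigenbasis of $C_b$, $\psi_i$ is a sum of $p$ independent centered terms of size $O(p^{-1/2})$, with total variance $2T_{bb}\asymp1$. It is asymptotically Gaussian by Lyapunov's theorem.

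The conditional law is therefore as claimed whenever the remainder in \eqref{eq:means} is $o(M^2)$. This holds in probability. If $n_*$ is at least a positive power of $p$, it holds almost surely by the Borel--Cantelli lemma.\qed

\section{Proof of Theorem~\ref{thm:narrow}}

Since $s_h$ is bounded, $\lambda\to0$. For large $p$ we have $\lambda^h\ge1/p$. This is assumed if $h=1$, and for $h\ge2$ it follows from $\lambda^h\ge\lambda^{2h-2}\gtrsim(\log p)/p$. Path lengths $\ell$ are at most $4h$ throughout.

Put $\Lambda=pe^{p\lambda^2}$, so that $n\ge\Lambda^B$. The symbol $\Lambda^*$ denotes a constant power of $\Lambda$. Its exponent may change from line to line but does not depend on $B$. Only finitely many such exponents occur, and $B$ is chosen last.

\subsection{Step 1: The population walk}

For a law $\varrho$ on a Euclidean space, define
\begin{gather*}
D(x)=\int e^{-\lambda\|x-y\|^2/2}\varrho(dy),\qquad\bar D=\int D\,d\varrho,\qquad\rho=D/\bar D,\\
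\cK_1(x,y)=\frac{e^{-\lambda\|x-y\|^2/2}}{\bar D\rho(x)\rho(y)},\qquad
(A\circ A')(x,y)=\int A(x,z)A'(z,y)\rho(z)\varrho(dz).
\end{gather*}
Let $\cK_\ell$ be the $\ell$-th $\circ$-power of $\cK_1$. It is symmetric, and $\int\cK_\ell(x,y)\rho(y)\varrho(dy)=1$. Consequently $\cK_\ell-1$ is the $\ell$-th $\circ$-power of $\cK_1-1$.

We apply this to $\cM=\sum_a\frac{n_a}n\mathcal N(\mu_a,C)$, the average of the laws of the samples. Each class law has a bounded density with respect to $\cM$, so moment bounds under $\cM$ carry over to the samples.

By Assumption~\ref{as:narrow}, $\cM$ is a product of blocks $\varrho_c$. The block $c=0$ is a centered Gaussian mixture on $V$. The blocks $c\ge1$ are centered one-dimensional Gaussians along an eigenbasis of $C$ on $V^\perp$. Let $\Gamma_c$ be the covariance of block $c$, which is the restriction of $\Gamma$. The construction factorizes:
\[
\rho=\prod_{c\ge0}\rho^c,\qquad\cK_\ell=(1+\phi_\ell^0)N_\ell,\qquad N_\ell=\prod_{c\ge1}(1+\phi_\ell^c),
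\]
where $\rho^c$ and $1+\phi^c_\ell$ are the corresponding objects for $\varrho_c$.

\begin{lemma}\label{lem:block}
For large $p$, $\rho^c\le2$. For $x,y$ independent with law $\varrho_c$, uniformly in $c$,
\begin{equation}\label{eq:block}
\rho^c(x)=1+O(\lambda),\qquad\phi_\ell^c(x,y)=\lambda^\ell x^\trans\Gamma_c^{\ell-1}y+O(\lambda^{\ell+1}).
\end{equation}
For $c\ge1$, moreover,
\begin{equation}\label{eq:parity}
\int\phi_\ell^c(x,y)\varrho_c(dy)=O(\lambda^{2\ell+1}).
\end{equation}
\end{lemma}

\begin{proof}
Use $|e^{-t}-1+t|\le t^2/2$ for $t\ge0$. Since $\varrho_c$ is centered,
\[
D(x)=1-\tfrac\lambda2(\|x\|^2+\tr\Gamma_c)+O(\lambda^2),\qquad\bar D=1-\lambda\tr\Gamma_c+O(\lambda^2).
\]
By Jensen's inequality, $1/D(x)\le\exp\big(\frac\lambda2(\|x\|^2+\tr\Gamma_c)\big)$, which is $O(1)$ because $\lambda\to0$. This gives $\rho^c\le1/\bar D\le2$, $\rho^c=1+O(\lambda)$ and $\phi_1^c=\lambda x^\trans y+O(\lambda^2)$.

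For $q\ge2$, Cauchy--Schwarz in the middle variable gives $\|A\circ A'\|_q\le2\|A\|_q\|A'\|_q$. Also $\int zz^\trans\rho^c(z)\varrho_c(dz)=\Gamma_c+O(\lambda)$. Induction on $\ell$ proves \eqref{eq:block}.

For $c\ge1$, $\varrho_c$ and $\rho^c$ are even, and $\phi_1^c(-x,-y)=\phi_1^c(x,y)$. So $\phi_1^c$ is the sum of a kernel odd in each variable and of the kernel
\[
\phi^{\rm ev}(x,y)=\tfrac12\big(\phi_1^c(x,y)+\phi_1^c(x,-y)\big)=O(\lambda^2),
\]
which is even in each variable. Mixed $\circ$-products of the two vanish. The even part of $\phi_\ell^c$ is therefore $(\phi^{\rm ev})^{\circ\ell}=O(\lambda^{2\ell})$. Since $\int\phi_\ell^c(x,y)\rho^c(y)\varrho_c(dy)=0$, the left side of \eqref{eq:parity} equals
\[
\int(\phi^{\rm ev})^{\circ\ell}(x,y)\big(1-\rho^c(y)\big)\varrho_c(dy)=O(\lambda^{2\ell+1}).\qedhere
\]
\end{proof}

We record three consequences. First, for each integer $q$ and $c\ge1$, the binomial formula and the lemma give $\EE(\rho^c)^q=1+O(\lambda^2)$ and $\EE(1+\phi_\ell^c)^q=1+O(\lambda^{2\ell})$. The block $c=0$ contributes a bounded factor. By independence of the blocks, for each fixed $q$,
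\begin{equation}\label{eq:moments}
\|\rho\|_q+\|\cK_\ell\|_q\le\Lambda^*.
\end{equation}

Second, let $\ell\ge h$, so that $p\lambda^{2\ell}$ is bounded. The partial products of $N_\ell$, divided by their means, form a martingale bounded in each $L^q$, with increments $O(\lambda^\ell)$. Also $\EE N_\ell=1+O(p\lambda^{2\ell+1})$. By \eqref{eq:burk},
\begin{equation}\label{eq:small}
N_\ell-1=O(\sqrt p\,\lambda^\ell),\qquad\cK_\ell-N_\ell=O(\lambda^\ell)\qquad(\ell\ge h).
\end{equation}

Third, under either product measure $\cM\otimes\rho\cM$ or $\rho\cM\otimes\rho\cM$, each factor $1+\phi^c_{2h}$ has mean exactly $1$. Its variance is $O(\lambda^{4h})$, because $\rho^c\le2$. Under both measures, therefore,
\begin{equation}\label{eq:HS}
\int(\cK_{2h}-1)^2\lesssim p\lambda^{4h}\lesssim\lambda^{2h}.
\end{equation}

\subsection{Step 2: Selection of the path length and central limit theorem}

For $i\in U$, let
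\[
Y_{ia}^{(\ell)}=\frac1{\nla}\sum_{j\in L_a}\cK_\ell(x_i,x_j).
\]
We prove that
\begin{equation}\label{eq:population}
\lambda^{-h}\sum_{\ell=1}^{4h-1}Y^{(\ell)}_{i\cdot}=\zeta_i1_K+G_i+o_P(1),
\end{equation}
with $G_i$ as in the theorem.

\paragraph{Lengths $\ell<h$.} For $t\ge-1$, $\sqrt{1+t}\le1+\frac t2-\frac{t^2}8+\frac{|t|^3}{16}$. Lemma~\ref{lem:block} then gives, for $c\ge1$,
\[
\EE(1+\phi_\ell^c)^{1/2}\le1-\tfrac18\lambda^{2\ell}\Gamma_c^{2\ell}+O(\lambda^{2\ell+1}).
\]
For large $p$, $s_\ell\ge s_{h-1}\ge9\log p$. Multiplying over the blocks,
\[
\EE\,\cK_\ell^{1/2}\lesssim\exp\big(-(1-o(1))s_\ell/8\big)\le p^{-9/8+o(1)}.
\]
By subadditivity of the square root, $\EE(Y^{(\ell)}_{ia})^{1/2}\le\nla^{1/2}\,p^{-9/8+o(1)}=p^{-5/8+o(1)}$. Hence $Y^{(\ell)}_{ia}=o_P(1/p)=o_P(\lambda^h)$.

\paragraph{Lengths $\ell\ge h$.} Let $\bar N_\ell(x)=\int N_\ell(x,y)\cM(dy)$. The blocks $c\ge1$ have the same law in all classes, so $\cM$ may be replaced here by any class law. By \eqref{eq:parity}, $\bar N_\ell(x_i)=1+O_P(p\lambda^{2\ell+1})$. By \eqref{eq:block} for the block $c=0$,
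\[
\EE[Y^{(\ell)}_{ia}\mid x_i]=\bar N_\ell(x_i)\big(1+\lambda^\ell x_i^\trans\Gamma^{\ell-1}\mu_a+O_P(\lambda^{\ell+1})\big).
\]
By \eqref{eq:small}, the part $\cK_\ell-N_\ell$ contributes only $O_P(\lambda^\ell/\sqrt p)$ to the fluctuation around this mean. Therefore
\begin{equation}\label{eq:Y}
Y^{(\ell)}_{ia}=\bar N_\ell(x_i)+\lambda^\ell\big(x_i^\trans\Gamma^{\ell-1}\mu_a+Z^{(\ell)}_{ia}+o_P(1)\big),
\end{equation}
where
\[
Z^{(\ell)}_{ia}=\frac1{\lambda^\ell\nla}\sum_{j\in L_a}\big(N_\ell(x_i,x_j)-\bar N_\ell(x_i)\big).
\]
By \eqref{eq:small} and $\nla\asymp p$, $Z^{(\ell)}_{ia}=O_P(1)$. For $\ell>h$, the class-dependent part of \eqref{eq:Y} is thus $o_P(\lambda^h)$. This proves \eqref{eq:population} with
\[
G_{ia}=x_i^\trans\Gamma^{h-1}\mu_a+Z^{(h)}_{ia}.
\]

\paragraph{Law of $G_i$.} Condition on a fixed number of unlabelled samples. Let $x,x'$ be two of them, possibly the same, and let $y$ be a labelled sample. Then
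\[
{\rm Cov}_y\big(N_h(x,y),N_h(x',y)\big)=\prod_{c\ge1}(1+\beta_c)-\bar N_h(x)\bar N_h(x'),
\]
where, by Lemma~\ref{lem:block},
\[
\beta_c=\EE_y\big[(1+\phi_h^c(x_c,y_c))(1+\phi_h^c(x'_c,y_c))\big]-1=\lambda^{2h}\Gamma_c^{2h-1}x_cx_c'+O(\lambda^{2h+1}).
\]
The law of large numbers gives $\sum_c\beta_c=s_h(1_{x=x'}+o_P(1))$. Also $\sum_c\beta_c^2=o_P(s_h)$ and $\bar N_h=1+o_P(s_h)$. Since $s_h$ is bounded, the covariance equals
\[
(e^{s_h}-1)1_{x=x'}+o_P(s_h).
\]
By \eqref{eq:small}, the conditional fourth central moments are $O_P(s_h^2)$. The Lyapunov ratio of the sum over $L_a$ is therefore $O_P(1/p)$. Different classes use disjoint sets of labelled samples.

It follows that, conditionally, the $Z^{(h)}_{ia}$ are asymptotically independent centered Gaussians with variances
\[
\frac{e^{s_h}-1}{\lambda^{2h}\nla}=g(s_h)\frac{\tr C^{2h}}{\nla}.
\]
These variances are deterministic, so the $Z^{(h)}_{ia}$ are also asymptotically independent of the vectors $(x_i^\trans\Gamma^{h-1}\mu_a)_a$. The latter are independent Gaussian vectors with means $m_b^{(h)}$ and covariances $(\mu_a^\trans\Gamma^{h-1}C\Gamma^{h-1}\mu_{a'})_{a,a'}$. This gives the announced joint law of the $G_i$.

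\subsection{Step 3: From the population walk to the graph}

Let $\rho_i=\rho(x_i)$ and $A_{ij}=\cK_1(x_i,x_j)1_{i\ne j}$. Then $W_{ij}=\bar D\rho_i\rho_jA_{ij}$. Since $\cM$ is the average of the laws of the samples, \eqref{eq:burk} and \eqref{eq:moments} give
\[
\Big\|\frac1n\sum_jA_{ij}\rho_j-1\Big\|_8+\Big\|\frac1n\sum_j\rho_j-1\Big\|_8\le\Lambda^*n^{-1/2}.
\]
The missing term $j=i$ creates a bias of at most $\Lambda^*/n$, which is included. Let $\cE$ be the event that all these $n+1$ deviations are at most $n^{-1/4}$. By Markov's inequality and a union bound, $\mathbb P(\cE^c)\le\Lambda^*/n$.

On $\cE$, we have $\pi_i=\rho_i/n$ and $1+k_{ij}=A_{ij}$ up to factors $1+O(n^{-1/4})$, uniformly in $i,j$. Put
\[
k^{(\ell)}=Q^{\ell-1}k=P^\ell\Pi^{-1}-\mathbf 1\mathbf 1^\trans.
\]
All entries of $P$ are nonnegative. So, on $\cE$ and up to a factor $1+O(n^{-1/4})$, the entry $1+k^{(\ell)}_{ij}$ equals
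\[
A^{(\ell)}_{ij}=\frac1{n^{\ell-1}}\sum_{j_1,\ldots,j_{\ell-1}}A_{ij_1}\rho_{j_1}A_{j_1j_2}\cdots\rho_{j_{\ell-1}}A_{j_{\ell-1}j}.
\]
By H\"older's inequality and \eqref{eq:moments}, each summand has $L^q$ norm at most $\Lambda^*$. This holds even when indices repeat, because $A$ has zero diagonal.

Let $i\ne j$. With each tuple $(j_1,\ldots,j_{\ell-1})$, associate the integral of the same product, with $\cK_1$ in place of $A$, over fresh independent intermediate points having the laws of $x_{j_1},\ldots,x_{j_{\ell-1}}$. These integrals are functions of $(x_i,x_j)$ with $L^q$ norm at most $\Lambda^*$. Their average over all tuples is exactly $\cK_\ell(x_i,x_j)$.

Subtract from each summand its integral. Two such differences are orthogonal in $L^2$ if their $2\ell-2$ indices are distinct and different from $i$ and $j$. The other pairs of tuples form a fraction $O(1/n)$ of all pairs. Hence $\|A^{(\ell)}_{ij}-\cK_\ell(x_i,x_j)\|_2\le\Lambda^*n^{-1/2}$, and we obtain
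\begin{equation}\label{eq:approx}
\big\|1_\cE\big(k^{(\ell)}_{ij}+1-\cK_\ell(x_i,x_j)\big)\big\|_2\le\Lambda^*n^{-1/4}\quad(i\ne j),\qquad
\big\|1_\cE k^{(\ell)}_{ij}\big\|_q\le\Lambda^*\quad(\text{all }i,j).
\end{equation}

Next let $\vartheta_i^2=\sum_j\pi_j(k^{(2h)}_{ij})^2$. Denote by $X$ the variable inside the first norm in \eqref{eq:approx}, with $\ell=2h$. By Cauchy--Schwarz and \eqref{eq:moments},
\[
\EE\big[(1+\rho_i)\rho_jX^2\big]\le\|X\|_2\,\|(1+\rho_i)\rho_jX\|_2\le\Lambda^*n^{-1/4}.
\]
The diagonal terms $j=i$ contribute at most $\Lambda^*/n$ to the expectations below. With \eqref{eq:HS}, this gives
\begin{equation}\label{eq:theta}
\EE[1_\cE\vartheta_i^2]+\EE\Big[1_\cE\sum_j\pi_j\vartheta_j^2\Big]\lesssim\lambda^{2h}+\Lambda^*n^{-1/4}\lesssim\lambda^{2h}.
\end{equation}
For the last inequality, we take $B$ so large that $\Lambda^*n^{-1/4}\le p^{-2}\le\lambda^{2h}$.

Now $\sum_j\pi_j\vartheta_j^2=\tr Q^{4h}$, and $Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. With probability tending to one, its operator norm for this inner product is therefore at most $\frac12$. On that event,
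\[
R:=(I_n-Q)^{-1}k=\sum_{\ell=1}^{4h-1}k^{(\ell)}+k^{(2h)}\Pi(I_n-Q)^{-1}k^{(2h)}.
\]
The $(i,j)$ entry of the last matrix is at most $2\vartheta_i\vartheta_j$ in absolute value. By \eqref{eq:approx} and \eqref{eq:theta}, for $i\in U$,
\begin{equation}\label{eq:green}
(R\iota^a)_i=\sum_{\ell=1}^{4h-1}\big(Y^{(\ell)}_{ia}-1\big)+O_P(\lambda^{2h}).
\end{equation}
There are $O(p^2)$ pairs of indices in $L\cup\{i\}$. The same estimates and a union bound therefore give, with probability tending to one,
\begin{equation}\label{eq:crude}
\max_{j,j'\in L\cup\{i\}}|R_{jj'}|\le\Lambda^*,\qquad\pi(L)\le\Lambda^*/n.
\end{equation}

\subsection{Step 4: Boundary conditions and mass normalization}

We work on the event \eqref{eq:crude}. Since $\alpha=-1$, we have $y^a=\iota^a$ and $\sigma=1$. Let $v^a$ be given by Lemma~\ref{lem:identity} for $u^a$, and put $c_a=\pi^\trans v^a$. Substitute $Qv^a_U=Qv^a-k\Pi v^a_L$ in the first equality of \eqref{eq:identity}. Since $Q\mathbf 1=0$, we get
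\[
v^a=c_a\mathbf 1+R(\iota^a-\nu-\Pi v_L^a).
\]
Together with $\nu^\trans v^a=0$, this implies
\[
|c_a|+\|v_L^a\|_\infty\le\Lambda^*\big(1+\pi(L)\|v_L^a\|_\infty\big).
\]
For $B$ large, $\Lambda^*\pi(L)\le\frac12$, so the last term can be absorbed on the left. Then $|c_a|$, $\|v^a_L\|_\infty$ and $|v_i^a|$ are at most $\Lambda^*$, and
\begin{equation}\label{eq:v}
\big|v_i^a-c_a-(R\iota^a)_i+(R\nu)_i\big|\le\Lambda^*/n.
\end{equation}

Mass normalization removes the offset $c_a$. Indeed, on $U$ the column $F_{\cdot a}$ is proportional to $\pi_ju^a_j=\pi_j(1/\pi(L)+v_j^a)$, and $\pi^\trans v_U^a=c_a$. Hence
\[
\frac{\pi(U)}{\pi_i}\tilde F_{ia}=\frac{1+\pi(L)v_i^a}{1+\pi(L)c_a/\pi(U)}=1+\pi(L)\big(v_i^a-c_a+O_P(\Lambda^*/n)\big).
\]
Divide by $\lambda^h\pi(L)$ and use \eqref{eq:v}, \eqref{eq:green} and \eqref{eq:population}. The term $(R\nu)_i$ does not depend on the class, and $\Lambda^*/n=o(\lambda^h)$ for $B$ large. This proves Theorem~\ref{thm:narrow}.\qed

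\end{document}
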